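\documentclass[11pt,a4paper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{property}{Property}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\la}{\lambda}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}

\title{MEV Sharing without a Step Size:\\ Optimal Extraction Rate Dynamics in Drifting Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A protocol that shares Maximal Extractable Value (MEV) posts an extraction rate and adjusts it to keep the participation of users and block producers in balance. The known update rule, modelled on EIP-1559, is slow when its steps are small and can be chaotic when they are large. We determine how well any rule can do. Suppose that the participants' tolerance densities sum to at most $L$, that the market drifts by $\delta$ per block on average in the supremum norm, and that noise or manipulation shifts the observed balance by at most $\gamma$. For small $\delta$ and $8\le L\le\exp(\delta^{-1/3})$, the optimal worst-case long-run imbalance per block is
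\[
\Theta\Big(\gamma+\delta\,\log\frac{L}{\delta}\cdot\frac{\log(1/\delta)}{\log\log(1/\delta)}\Big).
\]
It is attained by a deterministic rule whose only parameter is $L$ and whose imbalance tends to zero in every static, unperturbed market of this class. The known rule suffers $\Omega(\min\{1,\sqrt{L\delta}\})$ in the worst case for every fixed step size. For unperturbed markets with unrestricted drift, we show that the optimal regret over $T$ blocks against the best fixed rate is $\Theta(T^{2/3}\log^{1/3}L)$ when $T$ is large and $T^2\le L\le e^T$.
\end{abstract}

\section{Introduction}

Block producers choose and order the transactions of a blockchain, and they can turn this power into revenue known as \emph{Maximal Extractable Value} (MEV) \cite{Daian}. The revenue originates with users, who leave if too little of it is returned to them. Producers, in turn, leave if they keep too little. Braga, Chionas, Krysta, Leonardos, Piliouras and Ventre \cite{Braga} proposed that the protocol settle this conflict by posting an \emph{extraction rate} $\la_t$, the share kept by producers in block $t$, and updating it by
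\begin{equation}\label{eq:mev}
\la_{t+1}=\la_t+\eta\,m_t\,\la_t(1-\la_t)\,\Delta(\la_t).
\end{equation}
Here $m_t$ is the MEV of the block, $\Delta(\la)$ is the excess of user participation over producer participation at rate $\la$, and $\eta$ is a step size.

Their analysis of static markets exposes a dilemma. The rates converge if $\eta$ is small relative to the market, but for every $\eta$ there is a sufficiently concentrated market in which they are chaotic. A very small $\eta$ is no remedy, because the rule then reacts too slowly when conditions change. Changing conditions are the reason to have a dynamic rate, and they are studied in \cite{Braga} only by simulation. The EIP-1559 fee market has a similar tension \cite{Leonardos21}. Its known guarantees include near-target average block sizes \cite{Leonardos23} and near-optimal welfare for patient bidders under resource augmentation \cite{BN}. In a two-sided market, however, a good signed average says little: a block without users does not make up for a block without producers.

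\paragraph*{Our Approach: optimising over all update rules}
We keep the market of \cite{Braga} and the information available to the protocol, but we allow any update rule and let an adversary change the market in every block. We measure the \emph{imbalance}, the absolute deviation from the participation target, summed over blocks. Three numbers describe the environment. The \emph{concentration} $L$ bounds the slope of $\Delta$. The \emph{drift} $\delta$ is the time-averaged change of $\Delta$ between blocks in the supremum norm. The \emph{perturbation} $\gamma$ bounds the effect of sampling noise and manipulation on each observation. We assume no lower bound on the slope, so an arbitrarily small change of the market can move the balancing rate a long way.

\paragraph*{Our Results}
We address two questions:
\begin{enumerate}
\item how much imbalance is unavoidable in a changing market, and
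\item must a protocol choose between stability and responsiveness?
\end{enumerate}
Our main result, Theorem~\ref{thm:main}, answers the first. For small $\delta$ and $8\le L\le\exp(\delta^{-1/3})$, the optimal worst-case long-run imbalance per block is, up to absolute constants,
\[
\gamma+\Psi(\delta,L),\qquad\text{where}\qquad
\Psi(\delta,L):=\delta\,\log\frac L\delta\cdot\frac{\log(1/\delta)}{\log\log(1/\delta)}.
\]
The lower bound holds for randomised rules with unlimited memory that know all three numbers. The upper bound is attained by a deterministic rule, \emph{guarded bisection}, that knows only $L$. This rule never posts $0$ or $1$, and it converges in every static, unperturbed market of concentration $L$ that has a unique balancing rate (Theorem~\ref{thm:conv}). So the answer to the second question is no. By comparison, \eqref{eq:mev} suffers $\Omega(\min\{1,\sqrt{L\delta}\})$ in the worst case for every fixed $\eta$, already with constant MEV (Proposition~\ref{prop:eta}). The dependence on concentration thus falls from polynomial to logarithmic, and the exponent of the drift rises from $1/2$ to $1$.

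We then drop the restriction on drift and compare with the best fixed rate. A randomised rule has, on every time window, expected imbalance at most $1+\varepsilon$ times that of any fixed rate, plus $O(\varepsilon^{-2}\log(LT))$ in total and $O(\gamma)$ per block (Theorem~\ref{thm:quantile}). For $\gamma=0$ this gives regret $O(T^{2/3}\log^{1/3}(LT))$, which is optimal for large $T$ and $T^2\le L\le e^T$. Deterministic rules can be forced to lose a factor of $2$ (Theorem~\ref{thm:regretlb}).

\paragraph*{Technical overview and earlier work}
Bisection finds the balancing rate quickly, but it is expensive to restart. A drift of size $h$ can trigger a search whose probes cause imbalance of order $1$. Guarded bisection therefore remembers, for each size $2^{-k}$, where an overshoot of that size may begin, and it approaches these places in cautious steps. It forgets this information only when it has evidence of comparable drift. The lower bound shows that an adversary can hide obstacles at about $\log(1/\delta)$ scales at once, while paying for the drift of only one of them.

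The closest tracking result that we know is that of Paes Leme, Sivan, Teng and Worah \cite{PaesLeme}, who follow a moving value by binary search; see also \cite{Feng}. They bound the movement of the target itself, which in our setting is not controlled by the drift. Stochastic approximation tracks roots when the slope is bounded on both sides \cite{Belitser}, and t\^atonnement tracks equilibria of changing markets in which it contracts \cite{Cheung}. From this literature we borrow restarts triggered by inconsistent observations \cite{PaesLeme,Feng}. The supremum-norm variation budget is from \cite{Besbes}, and cautious search under asymmetric costs goes back to \cite{KL} and the egg-dropping puzzle.

Our randomised rule is closer to existing techniques. It descends from weighted-median search \cite{Horstein,BZ,KK} and uses fixed-share mixing \cite{HW}. The idea of querying a random quantile of multiplicative weights against adversarial monotone functions is due to Okoroafor, Gupta, Kleinberg and Goh \cite{Okoroafor}, who use it to estimate a distribution function. Our update makes the queries themselves nearly as good as the best rate. Generic Lipschitz bandit methods \cite{Kleinberg} would give regret polynomial in $L$. Weights on prices also yield $\tilde O(T^{2/3})$ regret for profit in bilateral trade \cite{Brustle}.

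\paragraph*{Outline}
Section~\ref{sec:model} gives the model. Section~\ref{sec:evolution} defines guarded bisection and studies its evolution, and Section~\ref{sec:performance} proves the matching bounds. Section~\ref{sec:robust} treats volatile markets. Sections~\ref{sec:discussion} and~\ref{sec:conclusion} discuss implementation and open problems.

\section{Model}\label{sec:model}

As in \cite{Braga}, users and producers in block $t$ have tolerance distributions $F_t$ and $G_t$ on $[0,1]$. At rate $\la$, a fraction $\bar F_t(\la)=1-F_t(\la)$ of users and a fraction $G_t(\la)$ of producers take part. For a target ratio $w$, the target function is $\Delta_t=\bar F_t-wG_t$. We take $w=1$ throughout. For another fixed $w$, dividing the negative values of $\Delta_t$ by $w$ reduces to this case and changes each quantity below by a factor of at most $\max\{w,1/w\}$. We write $y^+=\max\{y,0\}$ and $y^-=\max\{-y,0\}$.

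\begin{definition}[Markets]
For $L\ge2$, let $\M_L$ be the set of non-increasing $L$-Lipschitz functions $\Delta:[0,1]\to[-1,1]$ with $\Delta(0)=1$ and $\Delta(1)=-1$. We call its elements \emph{markets}.
\end{definition}

If the densities of $F_t$ and $G_t$ sum to at most $L$, then $\Delta_t\in\M_L$. The densities may vanish on intervals. Conversely, every market arises from $F=G=(1-\Delta)/2$, and then $\Delta(\la)$ determines both participation levels. Our lower bounds therefore also apply to rules that observe the two levels separately.

Each block $t=1,2,\dots$ proceeds as follows.
\begin{itemize}[leftmargin=*]
\item \emph{Market:} an adversary who knows the past chooses $\Delta_t\in\M_L$.
\item \emph{Rate:} the rule posts $\la_t\in[0,1]$, using only earlier rates, earlier readings and its own coins.
\item \emph{Reading:} the rule observes the realised excess $d_t\in[-1,1]$. The adversary may choose it after seeing $\la_t$, subject to $|d_t-\Delta_t(\la_t)|\le\gamma$.
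\end{itemize}

\begin{definition}[Imbalance and drift]
The \emph{imbalance} up to block $T$ is $I_T=\sum_{t\le T}|d_t|$. The \emph{drift} of a window of blocks $[t_1,t_2]$ is $\sum_{t=t_1}^{t_2-1}\|\Delta_{t+1}-\Delta_t\|_\infty$, and $V_T$ is the drift of $[1,T]$. The \emph{optimal imbalance} is
\[
\mathcal I(\delta,L,\gamma)=\inf_{\text{rules}}\ \limsup_{T\to\infty}\ \sup_{\text{adversaries with }V_T\le\delta T}\ \frac{\E[I_T]}{T}.
\]
\end{definition}

For example, replacing a fraction $\delta/2$ of each side in every block gives $V_T\le\delta T$. The budget also allows the changes to come in bursts. A rule never observes the drift, but two readings can prove that some has occurred.

\begin{property}[Readings certify drift]\label{pro:cert}
Let $(x,d)$ and $(x',d')$ be the rates and readings of two blocks in a window of drift $V$. Either pair may instead be one of the boundary pairs $(0,1)$ and $(1,-1)$. Then
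\[
d-d'\le L(x'-x)^++V+2\gamma .
\]
\end{property}

\begin{proof}
Every market satisfies $\Delta(x)-\Delta(x')\le L(x'-x)^+$. Two markets in the window differ by at most $V$, and each reading is within $\gamma$ of its market. The boundary pairs are exact for all markets.
\end{proof}

\section{Evolution of the Extraction Rates}\label{sec:evolution}

We first show that tuning the step size of \eqref{eq:mev} cannot resolve the dilemma. The proof is in Appendix~\ref{app}.

\begin{proposition}[Cost of a step size]\label{prop:eta}
Let $L\ge8$, $\delta>0$, $\gamma=0$, $m_t=1$ and $\la_1=1/2$. For every $\eta>0$, there are markets $\Delta_t\in\M_L$, with $V_T\le\delta T$ for all $T$, on which \eqref{eq:mev} has $|d_t|\ge\min\{1/4,\sqrt{L\delta/40}\}$ for all $t\ge2$.
\end{proposition}

\subsection{Guarded bisection}

The new rule works in stages. Each stage tries to halve the latest imbalance by bisecting a bracket $[a,b]$. Its steps are limited by \emph{guards}, which persist from one stage to the next. For $k=0,1,2,\dots$, put
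\[
\rho_k=2^{-k},\qquad R_k=2+\sqrt k .
\]
Guard $k$ is a pair $(\ell_k,r_k)$, initially $(0,1)$, and its \emph{length} is $r_k-\ell_k$. It records a rate $\ell_k$ with a positive reading and a rate $r_k$ with a reading of at most $-\rho_k$.

\begin{definition}[Guarded bisection]
The first block posts $1/2$. Each \emph{stage} starts from the latest rate $x_0$ and its reading $d_0$, and has \emph{height} $h=|d_0|$. If $d_0=0$, the stage is a single block that posts $x_0$ again. If $d_0>0$, the stage is \emph{upward}. It sets $(a,b)=(x_0,1)$, calls guard $k$ \emph{active} if $\rho_k\ge h$, and repeats the following steps, once per block.
\begin{enumerate}[leftmargin=*]
\item With $c_k=\ell_k+(r_k-\ell_k)/R_k$, post
\[
x=\max\Big\{a,\ \min\Big\{\frac{a+b}2,\ \min_{k\text{ active}}c_k\Big\}\Big\}
\]
and observe the reading $d$.
\item If $d>0$, set $a\leftarrow x$. Otherwise set $b\leftarrow x$.
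\item For each active $k$: if $d>0$, set $\ell_k\leftarrow\max\{\ell_k,x\}$; if $d\le-\rho_k$, set $r_k\leftarrow\min\{r_k,x\}$; and if now $r_k-\ell_k<\rho_k/(2L)$, \emph{reset} the guard to $(0,1)$.
\item End the stage if $|d|\le h/2$, or $d>2h$, or $b-a<h/(2L)$.
\end{enumerate}
If $d_0<0$, the stage is \emph{downward}. It runs the same steps in the mirrored coordinates $(1-x,-d)$, with a second family of guards reserved for downward stages.
\end{definition}

Mirroring preserves $\M_L$, so we give the arguments for upward stages only. For a stage $\sigma$, let $V_\sigma$ be the drift from the block that produced $d_0$ to the last block of $\sigma$. These windows overlap only at their endpoints, so the $V_\sigma$ sum to at most the total drift.

\begin{lemma}[End of a stage]\label{lem:stage}
If a stage $\sigma$ of height $h$ is followed by a stage of height $h'$, then $h'\le h/2$ or $h'\le2V_\sigma+4\gamma$.
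\end{lemma}

\begin{proof}
Let $(x,d)$ be the last pair of $\sigma$, so that $h'=|d|$. If $h=0$, then $x=x_0$ and Property~\ref{pro:cert} gives $h'\le V_\sigma+2\gamma$. Now let $h>0$ and $|d|>h/2$. If $d>2h$, then $x\ge x_0$ gives $d/2<d-h\le V_\sigma+2\gamma$. Otherwise the stage ended with $b-a<h/(2L)$. Every reading of the stage exceeded $h/2$ in absolute value. Hence one end of the bracket has reading $d$, and the other has a reading of opposite sign and absolute value above $h/2$, possibly from the boundary pair $(1,-1)$. Property~\ref{pro:cert} gives $|d|+h/2\le h/2+V_\sigma+2\gamma$.
\end{proof}

The resets of a guard cut time into disjoint windows, which we call its \emph{lifetimes}. The block of a reset belongs to the lifetime that it ends.

\begin{lemma}[Resets need drift]\label{lem:reset}
Every completed lifetime of guard $k$ has drift at least $\rho_k/2-2\gamma$.
\end{lemma}

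\begin{proof}
At the reset, $\ell_k$ has a positive reading and $r_k$ has a reading of at most $-\rho_k$. Each comes from this lifetime or is a boundary pair. Since $r_k-\ell_k<\rho_k/(2L)$, Property~\ref{pro:cert} gives $\rho_k\le\rho_k/2+V+2\gamma$.
\end{proof}

\begin{lemma}[Every block makes progress]\label{lem:progress}
Every block of an upward stage that does not end the stage is of one of the following kinds, with lengths measured before any reset.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item A \emph{halving}: $|d|\le2h$, and $b-a$ falls to at most half of its value.
\item An \emph{overshoot} of guard $k$: $d<-2h$ and $\rho_k\le|d|<2\rho_k$. The guard is active, and its length falls to at most $1/R_k$ of its value.
\item An \emph{undershoot} of guard $k$: $0<d\le2h$. The guard is active, and its length falls to at most $1-1/R_k$ of its value.
\end{enumerate}
\end{lemma}

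\begin{proof}
Since the stage continues, either $d<-h/2$ or $h/2<d\le2h$. Suppose that $d<-h/2$. Then $x>a$, for otherwise the new bracket would have length $0$. Hence $x\le(a+b)/2$ and $x\le c_k$ for all active $k$. If $|d|\le2h$, this is a halving. Otherwise the index $k$ with $\rho_k\le|d|<2\rho_k$ has $\rho_k>h$, and $r_k$ moves to $x\le c_k$. This is an overshoot.

Suppose that $d>h/2$. If $x=(a+b)/2$, this is a halving. Otherwise $x\ge c_k$ for some active $k$, and $\ell_k$ moves to $x$. This is an undershoot.
\end{proof}

\begin{theorem}[Liveness and convergence]\label{thm:conv}
Guarded bisection always posts rates in $(0,1)$. If $\gamma=0$ and $\Delta_t=\Delta\in\M_L$ for all $t$, then $\Delta(\la_t)\to0$. If moreover $\Delta$ has a unique zero $\la^*$, then $\la_t\to\la^*$.
\end{theorem}

\begin{proof}
The first claim follows by induction from $a\le x\le(a+1)/2$. In a static market with $\gamma=0$, no guard is ever reset, by Lemma~\ref{lem:reset}. Each guard therefore has finitely many overshoots and undershoots. A stage has finitely many active guards and finitely many halvings, so it ends. By Lemma~\ref{lem:stage}, the heights tend to $0$. Fix $\varepsilon>0$. Once the heights are below $\varepsilon/2$, a block with $|d|>\varepsilon$ must be an overshoot of one of the finitely many guards with $2\rho_k>\varepsilon$. Thus $d_t\to0$. The last claim follows by monotonicity.
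\end{proof}

\section{Performance}\label{sec:performance}

\subsection{The imbalance of guarded bisection}

The next bound holds on every run. The integer $K$ is chosen in the analysis, and the rule does not know it.

\begin{theorem}[Bounded imbalance]\label{thm:upper}
There is an absolute constant $C$ with the following property. For all markets $\Delta_t\in\M_L$, all $T$, and all integers $K\ge2$ with $\rho:=2^{-K}\ge8\gamma$, guarded bisection satisfies
\[
I_T\le2\rho T+C\,(1+V_T)\,\log\frac L\rho\cdot\frac K{\log K}.
\]
\end{theorem}

\begin{proof}
Write $V=V_T$, $\Lambda=\log_2(4L/\rho)$ and $R=R_K$, and truncate all windows at block $T$. Blocks with $|d|\le2\rho$ contribute at most $2\rho T$. We bound the contribution of the remaining blocks, which we call \emph{costly}.

We need two consequences of the lemmas. First, call a stage \emph{tall} if its height is at least $\rho$. Let $H$ be the total height of the tall stages whose starting reading is taken by block $T$. For a tall height $h'$, the inequality $h'\le2V_\sigma+4\gamma$ implies $h'\le4V_\sigma$. By Lemma~\ref{lem:stage}, a tall stage of height $h'$ is therefore the first stage, or follows a tall stage of height at least $2h'$, or follows a stage $\sigma$ with $4V_\sigma\ge h'$. Hence $H\le1+H/2+4V$, that is,
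\begin{equation}\label{eq:H}
H\le2+8V.
\end{equation}
Second, for $k\le K$, Lemma~\ref{lem:reset} shows that each completed lifetime of guard $k$ has drift at least $\rho_k/4$. So the guard has at most $1+4V/\rho_k$ lifetimes, and a stage $\sigma$ meets at most $2+4V_\sigma/\rho_k$ of them.

We now split the costly blocks into five groups. A costly halving or undershoot has $h>\rho$, so it lies in a tall stage. A costly overshoot or undershoot of guard $k$ has $\rho_k>\rho$, so $k<K$.

\begin{itemize}[leftmargin=*]
\item \emph{The first block and the blocks that end a stage.} Each has imbalance equal to the height of the next stage. Together they contribute at most $H$.

\item \emph{Halvings.} The bracket starts with length at most $1$, and after a halving it still has length at least $\rho/(2L)$. So a tall stage has at most $\Lambda$ halvings, each costing at most $2h$. They contribute at most $2\Lambda H$.

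\item \emph{Overshoots.} During a lifetime, the length of guard $k$ never increases, and it is at least $\rho/(2L)$ until the reset. A lifetime thus contains at most $1+\log_2(2L/\rho)/\log_2R_k\le2\Lambda/\log_2R_k$ overshoots of the guard. They cost at most $4\rho_k\Lambda/\log_2R_k$ per lifetime.

\item \emph{Undershoots with $\rho_k\ge R^2h$.} For the same reason, a lifetime contains at most $1+R_k\ln(2L/\rho)\le R\Lambda$ undershoots of the guard in all. Those in this group cost at most $2\rho_k/R^2$ each. They cost at most $2\rho_k\Lambda/R\le2\rho_k\Lambda/\log_2R_k$ per lifetime.

\item \emph{Undershoots with $h\le\rho_k<R^2h$.} We count these by stage. A tall stage $\sigma$ has at most $1+2\log_2R$ such guards, and it meets at most $2+4V_\sigma/h$ lifetimes of each. Each lifetime contains at most $R\Lambda$ undershoots, of cost at most $2h$ each. The total over all stages is at most $(1+2\log_2R)\,R\Lambda\,(4H+8V)$.
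\end{itemize}

Summed over lifetimes and over both families of guards, the third and fourth groups contribute at most
\[
2\sum_{k<K}\Big(1+\frac{4V}{\rho_k}\Big)\frac{6\rho_k\Lambda}{\log_2R_k}
\le12(1+4V)\Lambda\sum_{k<K}\frac1{\log_2(2+\sqrt k)}
=O\Big((1+V)\Lambda\frac K{\log K}\Big).
\]
By \eqref{eq:H}, the other three groups contribute $O((1+V)\Lambda R\log R)$. Since $R\log R=O(\sqrt K\log K)=O(K/\log K)$, the claim follows.
\end{proof}

\subsection{A matching lower bound}

The factor $K/\log K$ in Theorem~\ref{thm:upper} arises because the same drift is charged at every scale. We show that an adversary can indeed use it at every scale.

\begin{theorem}[Unavoidable imbalance]\label{thm:lower}
There are absolute constants $c,\delta_0>0$ with the following property. Let $0<\delta\le\delta_0$, $8\le L\le\exp(\delta^{-1/3})$ and $\gamma=0$. There is a random sequence of markets in $\M_L$, drawn in advance, such that for all sufficiently large $T$ we always have $V_T\le\delta T$, and every rule has $\E[I_T]\ge c\,\Psi(\delta,L)\,T$.
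\end{theorem}

\begin{proof}
\emph{Parameters.} Put
\[
K=\Big\lfloor\tfrac14\log_2\tfrac1\delta\Big\rfloor,\quad R=8K,\quad
M=\Big\lfloor\frac{L\delta^{-1/4}}{2K}\Big\rfloor,\quad
\nu=\Big\lfloor\frac{\ln(M/2)}{\ln(eR)}\Big\rfloor,\quad n=R\nu,\quad u=\frac{n\delta}{16}.
\]
For small $\delta_0$ we have $\nu=\Theta(\log(L/\delta)/\log\log(1/\delta))$. Since $\ln L\le\delta^{-1/3}$, we also have $n\le\delta^{-1/2}$, and hence $u2^K\le\delta^{1/4}$.

\emph{A slowly moving staircase.} Divide $[1/4,3/4)$ into equal half-open \emph{regions} $J_0,\dots,J_{K-1}$, from left to right, and divide each region into $M$ equal half-open \emph{slots}. For a real parameter $s\ge0$, let $D_k(s)$ be the distance from $s$ to $2^k\mathbb Z$, so that $D_0\le D_1\le\dots\le D_K$. Region $J_k$ has a \emph{hidden slot}. It is drawn uniformly and independently for each \emph{period} $s\in[j2^{k+1},(j+1)2^{k+1})$, $j\ge0$.

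On $J_k$, let $\Gamma_s$ equal $-uD_k(s)$ to the left of the hidden slot, equal $-uD_{k+1}(s)$ to its right, and be linear across it. This defines a continuous non-increasing function on $[1/4,3/4]$. Both values vanish at the ends of a period, so redrawing the slot does not change $\Gamma_s$. Therefore
\begin{equation}\label{eq:gamma}
\|\Gamma_s-\Gamma_{s'}\|_\infty\le u|s-s'|.
\end{equation}

\emph{Tests.} A positive integer $s$ has \emph{level} $k<K$ if it is an odd multiple of $2^k$. For such $s$, the function $\Gamma_s$ vanishes up to the hidden slot of $J_k$ and falls to $-u2^k$ across it. Define $\Delta^s$ by adding $u2^k/R$ to $\Gamma_s$ to the left of this slot, and tapering the addition linearly to zero across the slot. Extend $\Delta^s$ linearly to the values $1$ at $0$ and $-1$ at $1$. Across any slot it falls by at most $u2^K$, so its slope there is at most $2KMu2^K\le L$ in absolute value. On the outer quarters the slope is at most $4$. Thus $\Delta^s\in\M_L$.

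Call $s$ of level $k$ \emph{good} if $D_j(s)\ge2^j/R$ for all $k<j<K$. A \emph{cycle} is the range between consecutive multiples of $2^K$. It contains $2^{K-k-1}$ integers of level $k$. Modulo $2^j$, they are equally distributed over $2^{j-k-1}$ residues, of which at most $2\cdot2^{j-k}/R$ violate the condition for $j$. So a fraction at most $4K/R=1/2$ is not good, and each cycle contains at least $2^{K-k-2}$ good integers of level $k$.

The adversary runs through the good integers in increasing order and presents $\Delta^s$ for $n$ blocks. We call these blocks \emph{test} $s$. Each cycle takes the same number $N$ of blocks, with $n2^{K-2}\le N\le n2^K$. By \eqref{eq:gamma}, the drift per cycle, including the passage between cycles, is at most
\[
u2^K+2\sum_{k<K}2^{K-k-1}\frac{u2^k}R\le2u2^K.
\]
For $T\ge N$, this gives $V_T\le(2T/N)\cdot2u2^K\le16uT/n=\delta T$.

\emph{The cost of one hidden slot.} Fix a good $s$ of level $k$, and let $Z$ be the hidden slot of $J_k$ in the period $[s-2^k,s+2^k)$. A \emph{probe for $s$} is a block of a test $s'\in(s-2^{k-1},s]$ whose rate lies in $J_k$. Up to the end of test $s$, only the readings of probes can depend on $Z$. Indeed, $Z$ does not affect the markets outside $J_k$, and on $[s-2^k,s-2^{k-1}]$ we have $D_k=D_{k+1}$, so the markets there are constant on $J_k$.

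A probe outside $Z$ reveals only on which side of $Z$ it lies. A probe to the right costs at least $uD_{k+1}(s')\ge u2^{k-1}$. A probe to the left costs at least $u2^k/R$. For $s'=s$, this holds by construction. For $s'<s$, it holds because $s'$ is good and has level below $k$. Finally, every block of test $s$ whose rate is outside $Z$ costs at least $u2^k/R$.

Condition on the coins of the rule and on all other hidden slots. Let $A$ be the event that some probe lands in $Z$, and that the first such probe is preceded by fewer than $n$ probes, fewer than $\nu$ of them to the right of $Z$. The sides of these earlier probes determine the run up to that moment, and so they determine $Z$. The number of values of $Z$ for which $A$ occurs is therefore at most
\[
\sum_{j<n}\sum_{i<\nu}\binom ji=\sum_{i=1}^{\nu}\binom ni\le\Big(\frac{en}\nu\Big)^{\nu}=(eR)^\nu\le\frac M2 .
\]
Charge to $s$ the imbalance of all blocks that belong to test $s$ or are probes for $s$. If $A$ fails, there are $\nu$ probes to the right of $Z$, or $n$ probes outside $Z$, or $n$ blocks of test $s$ outside $Z$. In each case the charge is at least $\nu u2^{k-1}$. The expected charge is thus at least $\nu u2^{k-2}$.

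\emph{Summing the charges.} A block belongs to one test. It is a probe for at most one $s$, since its rate determines $k$ and each period of $J_k$ contains one integer of level $k$. So each block is charged at most twice, and the expected imbalance of a cycle is at least
\[
\frac12\sum_{k<K}2^{K-k-2}\cdot\nu u2^{k-2}=\frac{K\nu u2^K}{32}.
\]
For $T\ge N$ there are at least $T/(2n2^K)$ complete cycles. Hence $\E[I_T]\ge K\nu\delta T/1024=\Omega(\Psi(\delta,L)T)$.
\end{proof}

\begin{theorem}[Optimal imbalance]\label{thm:main}
There is an absolute constant $\delta_0>0$ such that, for $0<\delta\le\delta_0$, $8\le L\le\exp(\delta^{-1/3})$ and $0\le\gamma\le1$,
\[
\mathcal I(\delta,L,\gamma)=\Theta\Big(\gamma+\delta\,\log\frac L\delta\cdot\frac{\log(1/\delta)}{\log\log(1/\delta)}\Big),
\]
with absolute implied constants. Guarded bisection attains this bound without knowing $\delta$, $\gamma$ or $T$.
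\end{theorem}

\begin{proof}
If $\gamma>1/32$, the upper bound is trivial. Otherwise apply Theorem~\ref{thm:upper} with $\max\{\delta,8\gamma\}\le\rho<2\max\{\delta,8\gamma\}$, so that $2\le K\le\log_2(1/\delta)$. Theorem~\ref{thm:lower} gives $\mathcal I\ge c\Psi$. Also $\mathcal I\ge\gamma$, because the adversary can always choose a reading with $|d_t|\ge\gamma$.
\end{proof}

\section{Robustness to Volatile Market Conditions}\label{sec:robust}

\subsection{Markets with unrestricted drift}

If the market changes substantially in every block, no rule can keep the imbalance small. One can still try to match the best fixed rate in each regime. Define the \emph{regret} as
\[
\max_{\mu\in[0,1]}\ \E\Big[I_T-\sum_{t\le T}|\Delta_t(\mu)|\Big].
\]

\begin{definition}[Quantile rule]
Fix an integer $n\ge2$ and $\beta\in(0,1)$. The rule keeps a probability density $p_t$ on $[0,1]$, with $p_1=1$. In block $t$, let $0=q_0<\dots<q_n=1$ cut $[0,1]$ into $n$ intervals of equal mass. Draw $j$ uniformly from $\{1,\dots,n-1\}$ and post $q_j$. Multiply the density by $1-\beta d_t^+$ on $(q_{j-1},q_j)$ and by $1-\beta d_t^-$ on $(q_j,q_{j+1})$. Normalise to obtain $\tilde p_t$, and set $p_{t+1}=(1-\alpha_t)\tilde p_t+\alpha_t$, where $\alpha_t=(t+1)^{-2}$.
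\end{definition}

A positive reading is evidence against every lower rate, but the rule penalises only the adjacent interval. As a result, each rate is exposed to at most one quantile on each side.

\begin{theorem}[Competing with fixed rates]\label{thm:quantile}
For every adversary, every fixed window $[t_1,t_2]\subseteq[1,T]$ and every $\mu\in[0,1]$, the quantile rule satisfies
\[
\E\sum_{t=t_1}^{t_2}|d_t|\le\frac{n}{(n-1)(1-\beta)}\Big(1+\E\sum_{t=t_1}^{t_2}\big(|\Delta_t(\mu)|+2\gamma\big)\Big)+\frac n\beta\ln(2LT^3).
\]
\end{theorem}

\begin{proof}
Condition on the past and on $\Delta_t$, and let $x\in(q_{i-1},q_i)$. The density at $x$ is penalised in only two cases. If $j=i$ and $d_t>0$, then $d_t\le\Delta_t(x)^++\gamma$ by monotonicity. If $j=i-1$ and $d_t<0$, then $|d_t|\le\Delta_t(x)^-+\gamma$. Each case has probability at most $1/(n-1)$. The mass before normalisation is $1-\beta|d_t|/n$. Using $\ln(1-\beta y)\ge-\beta y/(1-\beta)$ for $y\in[0,1]$, we obtain
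\[
\E[\ln p_{t+1}(x)]-\ln p_t(x)\ge\frac\beta n\,\E|d_t|-\frac{\beta\,(|\Delta_t(x)|+2\gamma)}{(1-\beta)(n-1)}+\ln(1-\alpha_t).
\]
Average this over $x$ in an interval $U\ni\mu$ of length $1/(LT)$, take expectations, and sum over the window. By Jensen's inequality, the average of $\ln p_{t_2+1}$ over $U$ is at most $\ln(LT)$. Moreover, $p_{t_1}\ge T^{-2}$ and $\prod_{t\ge1}(1-\alpha_t)=1/2$. Finally, $|\Delta_t(x)|\le|\Delta_t(\mu)|+1/T$ on $U$. Multiplying by $n/\beta$ gives the claim.
\end{proof}

With $\beta=1/n$, the leading factor is at most $1+6/n$ and the last term is $n^2\ln(2LT^3)$. For $\gamma=0$, taking $n$ of order $(T/\log(LT))^{1/3}$ gives regret $O(T^{2/3}\log^{1/3}(LT))$; this bound is trivial when $T=O(\log(LT))$. With $n=2$, the rule is deterministic, and its factor tends to $2$ as $\beta\to0$. The next theorem, proved in Appendix~\ref{app}, gives the corresponding lower bounds.

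\begin{theorem}[Limits in volatile markets]\label{thm:regretlb}
Let $\gamma=0$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item For every deterministic rule and every $T$, there are markets in $\M_4$ on which $I_T=T$, while some fixed rate has imbalance at most $T/2$.
\item If $T$ exceeds an absolute constant and $T^2\le L\le e^T$, then every rule has regret $\Omega(T^{2/3}\log^{1/3}L)$ on some i.i.d.\ sequence of markets in $\M_L$.
\end{enumerate}
\end{theorem}

\subsection{One rule for both kinds of market}

The designer need not know which kind of market will occur. Following a standard way of combining online algorithms \cite{ABM}, fix $\varepsilon\in(0,1]$ and let $I^G$ and $I^Q$ be the imbalances accumulated so far by guarded bisection and by the quantile rule. Give the next block to guarded bisection if $I^G\le\varepsilon I^Q$, and to the quantile rule otherwise. Then $I^G\le\varepsilon I^Q+1$ and $I^Q\le I^G/\varepsilon+1$ at all times, so
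\[
I_T\le\min\{(1+\varepsilon)I^Q,\ (1+1/\varepsilon)I^G\}+1 .
\]
Theorem~\ref{thm:upper} bounds $I^G$, because passing to a subsequence does not increase drift. Theorem~\ref{thm:quantile} bounds $\E[I^Q]$ if the quantile rule treats skipped blocks as zero readings, because each block is assigned before its quantile is drawn.

\subsection{MEV weights, MEV-burn and throughput}

The proof of Theorem~\ref{thm:quantile} uses only three facts about $\Delta_t$: it is fixed before the draw, it is non-increasing with values in $[-1,1]$, and $|\Delta_t|$ is $L$-Lipschitz. For $\gamma=0$, it therefore applies to each of the following signals.
\begin{itemize}[leftmargin=*]
\item The MEV-weighted excess $m_t\Delta_t$, for arbitrary $m_t\in[0,1]$ fixed before the draw.
\item The MEV-burn target $\bar F_t(\la)-G_t(k_t\la)$ of \cite{Braga}, for arbitrary $k_t\in[0,1]$ fixed before the draw.
\item The signal $\pm(1-\min\{\bar F_t,G_t\})$, with the plus sign where $\bar F_t\ge G_t$, provided that both levels are observed and both densities are at most $L$.
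\end{itemize}
The last signal gives regret $O(T^{2/3}\log^{1/3}(LT))$ for the matched volume $\sum_t\min\{\bar F_t(\la_t),G_t(\la_t)\}$.

\section{Discussion}\label{sec:discussion}

\paragraph*{Connection to known protocols}
Both rules announce one rate before each block and observe only aggregate participation, so they remain extraction rate oracles in the sense of \cite{Braga}. They differ from \eqref{eq:mev} in keeping more state and in allowing large jumps of the rate. If readings have $B$ bits of precision, only $O(B)$ guards are ever active. Guarded bisection does not use $m_t$, so an MEV spike cannot inflate its steps. The quantile rule needs randomness that is unknown when the market of the block is determined.

\paragraph*{Selecting system parameters}
Apart from the target ratio, guarded bisection needs only an upper bound on $L$, and this bound enters its guarantee through a logarithm. A large overestimate is therefore cheap. In \eqref{eq:mev}, by contrast, allowing for a larger $L$ forces a proportionally smaller step size.

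\paragraph*{Strategic behaviour}
A coalition that controls a fraction $\gamma/2$ of each side changes each reading by at most $\gamma$. Whatever it does, and however far ahead it plans, the bound of Theorem~\ref{thm:main} grows by only $O(\gamma)$. Sampling noise is covered in the same way. With $N$ independent participants per side, Hoeffding's inequality gives $\gamma=O(\sqrt{\log T/N})$ for the first $T$ blocks with high probability. These are worst-case guarantees against small groups. They do not describe equilibria in which all participants are strategic.

\section{Conclusion}\label{sec:conclusion}

In the model studied here, a posted extraction rate can be both stable and responsive. Over a wide range of parameters, the unavoidable imbalance is linear in the perturbation, nearly linear in the drift and logarithmic in the concentration, and one deterministic rule attains it up to a constant factor. Two questions remain open. Our lower bound spends its drift in bursts, so the optimal logarithmic factors may be smaller when every single block changes by at most $\delta$. We also do not know the optimal imbalance when the protocol limits how far the rate may move between blocks.

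\appendix
\section{Omitted Proofs}\label{app}

\begin{proof}[Proof of Proposition~\ref{prop:eta}]
Each market below is the piecewise linear interpolation of the stated values and of $\Delta(0)=1$, $\Delta(1)=-1$.
\begin{itemize}[leftmargin=*]
\item $\eta>2$. Use the static market with $\Delta(1/2)=2/\eta$. Then $\la_t=1$ and $|d_t|=1$ for all $t\ge2$.

\item $10/L\le\eta\le2$. Let $y=1/2+\eta/8\le3/4$. Use the static market with $\Delta(1/2)=1/2$ and $\Delta(y)=-1/(8y(1-y))\in[-2/3,-1/2]$. Its Lipschitz constant is at most $\max\{2,28/(3\eta)\}\le L$. The rate alternates between $1/2$ and $y$, so $|d_t|\ge1/2$.

\item $\eta<10/L$. Let $\rho=\min\{1/4,\sqrt{L\delta/40}\}$, and consider the two markets equal to $\rho$ and to $-\rho$ on $[1/4,3/4]$. Present the first until the rate is at least $5/8$, then the second until it is at most $3/8$, and repeat. Each step has size at most $\eta\rho/4<1/8$. So the rate stays in $[1/4,3/4]$ and $|d_t|=\rho$. Each switch takes at least $1/(2\eta\rho)$ blocks to reach and has drift $2\rho$. Hence $V_T\le4\eta\rho^2T\le\delta T$.\qedhere
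\end{itemize}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:regretlb}]
(i) If the rule is about to post $\la_t\le1/2$, present the market that equals $1$ on $[0,1/2]$ and is linear on $[1/2,1]$. Otherwise present its mirror image. In every block, $|d_t|=1$ and $|\Delta_t(1/4)|+|\Delta_t(3/4)|=1$.

(ii) \emph{Construction.} Let $k=\lceil(48T/\ln L)^{1/3}\rceil$ and $M=\lfloor L/(12k)\rfloor$. Divide $[0,1)$ into $3k$ equal cells, and each cell into $M$ equal slots. A slot has length at least $4/L$. Choose independently a uniform slot $z_i$ in each cell $i$, and a uniform \emph{special} cell $i^*\in\{k+1,\dots,2k\}$.

In each block, independently draw a uniform cell $i$. The market equals $1$ to the left of a linear ramp and $-1$ to its right. If $i=i^*$, the ramp occupies all of $z_i$. Otherwise it occupies the left or the right half of $z_i$, according to a fresh fair coin. These markets lie in $\M_L$.

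The expected imbalance of any rate is at least $1-1/(3k)$, with equality at the midpoint of $z_{i^*}$. Outside $z_{i^*}$, it is at least $1-1/(6k)$. We show that, with probability at least $1/2$, the rule never posts a rate in $z_{i^*}$. The regret, averaged over the slots and $i^*$, is then at least $T/(12k)$. Since $\ln L\le T$, this is $\Omega(T^{2/3}\log^{1/3}L)$, and some choice of slots and $i^*$ attains the average.

\emph{Removing the special cell.} Until the rule posts in $z_{i^*}$, its readings have the same law as in the \emph{null} model, in which no cell is special. It suffices to bound the probability of hitting $z_{i^*}$ in the null model, where $i^*$ is independent of the run. Let $N=\lfloor4T/k\rfloor$. At most $k/4$ cells are visited more than $N$ times, so $i^*$ is one of them with probability at most $1/4$. It remains to fix $i\in\{k+1,\dots,2k\}$ and bound by $1/4$ the probability of the event $A$ that one of the first $N$ visits to cell $i$ lands in $z_i$.

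\emph{Information about one slot.} Condition on the coins of the rule and on the other slots. Readings outside cell $i$ have a law that does not depend on $z_i$. Let $q=1-i/(3k)\in[1/3,2/3]$. Consider two experiments, both stopped after $N$ visits to cell $i$ or after $T$ blocks. Under $P$, a visit to cell $i$ returns $1$ with probability $q+1/(3k)$ if it lies to the left of $z_i$, and with probability $q$ otherwise. Under $Q$, it always returns $1$ with probability $q$. In both experiments the alternative reading is $-1$, and readings outside cell $i$ follow the null model.

Experiment $P$ agrees with the null model until $z_i$ is hit, so the probability that we need is $P(A)$. Under $Q$, the run is independent of $z_i$. Hence, for large $T$,
\[
Q(A)\le\frac NM\le\frac{96T}L\le L^{-1/3}.
\]
Apply the chain rule for relative entropy to the joint law of $z_i$ and the run. Bounding each Bernoulli divergence by the corresponding $\chi^2$-divergence gives
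\[
\mathrm{KL}(P\|Q)\le N\,\frac{(3k)^{-2}}{q(1-q)}\le\frac{2T}{k^3}\le\frac{\ln L}{24}.
\]
The data-processing inequality gives $P(A)\ln(1/Q(A))\le\mathrm{KL}(P\|Q)+\ln2$. Thus $P(A)\le1/8+3\ln2/\ln L\le1/4$ for large $T$, as required.
\end{proof}

\end{document}
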